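# Nonvanishing gradients, copies of $c_0$ and the closed cone constraint qualification in quasiconvex programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki and Kuroiwa derived the Q-CCCQ in Hilbert spaces from a uniform lower bound and a uniform continuity assumption on the gradient of the constraint. We study how far this result can be improved. Let the constraint be lower semicontinuous, Gâteaux differentiable and quasiconvex, with a nonempty bounded feasible set. In every Banach space not containing $c_0$, it suffices that the gradient is nonzero at each boundary point. On $c_0$ we construct a real analytic counterexample, for which even the Q-BCQ fails at every boundary point. For Gâteaux, Fréchet, $C^k$ and analytic smoothness, a counterexample exists exactly when the space contains $c_0$ and has an equivalent norm of that smoothness. Boundedness of the feasible set cannot be omitted, even in the plane.

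*Keywords:* quasiconvex programming, constraint qualification, Slater condition, the space $c_0$

## 1. Introduction

For a constraint $f(x)\le 0$ with $f$ continuous and convex, the Slater condition guarantees Lagrange duality. For quasiconvex constraints, Suzuki and Kuroiwa introduced the closed cone constraint qualification (the Q-CCCQ) [15] and the basic constraint qualification (the Q-BCQ) [16]. These characterize a Lagrange-type duality and a multiplier rule, respectively.

In [17] they showed that the Slater condition does not imply the Q-CCCQ, and they gave two sufficient conditions. The first is that the feasible set $A$ is a compact subset of $\mathbb R^n$. The second, [17, Corollary 2], concerns a Gâteaux differentiable $f$ on a Hilbert space. It requires that $\inf_{x\in\partial A}\|f'(x)\|>0$ and that $f'$ is continuous at the points of $\partial A$, uniformly over $\partial A$. Related criteria for zero duality gaps are due to Champion [3], who assumes a continuity property of the level sets, and to Ernst and Volle [5], who treat convex programs in $\mathbb R^n$.

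The classical linear independence constraint qualification asks much less, namely
$$f'(x)\ne0\quad\text{for each }x\in\partial A. \tag{1}$$
In infinite dimensions, no compactness is available to make (1) uniform. In this paper we determine when (1) is nevertheless sufficient. For lower semicontinuous (lsc) quasiconvex $f$ on a Banach space $X$, with $A$ nonempty and bounded, we prove the following.

* If $X$ does not contain $c_0$, then (1) implies the Q-CCCQ. No continuity of $f'$ is needed. In these spaces the Slater condition alone suffices when $f$ is real analytic on lines (Corollary 1).
* On $c_0$ both statements fail, for a real analytic $f$ with $\inf_{\partial A}\|f'\|>0$. Theorem 3 identifies all Banach spaces on which (1) is insufficient in a given smoothness class.
* When $A$ has interior points, (1) can be replaced by a weak pointwise condition, which we call non-flatness. Imposed on all of $\partial A$, it is sufficient exactly in spaces without $c_0$. Imposed on a nonempty weakly open part of $\partial A$, it is sufficient exactly in reflexive spaces. Imposed on a dense open part, it is sufficient exactly in finite dimensions (Theorem 4).

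Theorem 5 treats unbounded smooth feasible sets in spaces without $c_0$, assuming that $0\in\operatorname{int}A$ and that $A\cap(-A)$ is bounded.

The closest earlier result in Banach space theory is Fonf's theorem [8] that, in a space without $c_0$, uniform boundedness can be tested on any James boundary; see [14, Theorem 5.2]. It concerns sets of functionals rather than the growth of a constraint, but our proof of sufficiency borrows from that circle of ideas. Enlarging gauges by factors that decrease to one is Fonf's device [7]. Our use of the Bishop–Phelps theorem follows [9], and Lemma 3 is a form of the compact variational principle of Deville and Fabian (see [4, Chapter V]).

Section 2 fixes notation and recalls known results. Section 3 proves the sufficient conditions. Section 4 constructs the smooth counterexamples. Section 5 compares the hypotheses on the boundary and discusses unbounded feasible sets.

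## 2. Preliminaries

Let $X\neq\{0\}$ be a real Banach space with closed unit ball $B$ and dual $X^*$. We say that $X$ *contains* $c_0$ if it has a subspace isomorphic to $c_0$. The boundary, the support function and the normal cone at $x$ of a convex set $A$ are denoted by $\partial A$, $\sigma_A$ and $N_A(x)$. Topological terms refer to the norm topology unless stated otherwise. Gâteaux derivatives are elements of $X^*$.

Throughout, $f:X\to\overline{\mathbb R}$ is lsc and quasiconvex, and
$$A_s=\{x\in X\mid f(x)\le s\},\qquad A=A_0\neq\emptyset .$$

Let $Q$ be the set of lsc non-decreasing functions $\kappa:\mathbb R\to\overline{\mathbb R}$, and put $\kappa^{-1}(0)=\sup\{t\mid\kappa(t)\le0\}$. A *generator* of $f$ is a set of pairs $(\kappa,w)\in Q\times X^*$ such that $f$ is the supremum of the functions $\kappa\circ w$. As in [17, Section 3], the Q-CCCQ always refers to the largest generator.

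**Definition 1.** [15, 16, 17] *The function $f$ satisfies the Q-CCCQ if the convex cone*
$$\{(w,\delta)\in X^*\times\mathbb R\mid \exists\kappa\in Q:\ \kappa\circ w\le f,\ \kappa^{-1}(0)\le\delta\}$$
*is $w^*$-closed. It satisfies the Q-BCQ at $x\in A$ with respect to a generator if $N_A(x)$ is the convex cone generated by those $w$ for which some pair $(\kappa,w)$ in the generator satisfies $\kappa(\langle w,x\rangle)=0$ and $\kappa^{-1}(0)=\langle w,x\rangle$.*

**Theorem 1.** [17, Theorem 3] *The Q-CCCQ holds if and only if every $v\in X^*\setminus\{0\}$ satisfies*
$$\inf\{f(x)\mid\langle v,x\rangle\ge t\}>0\quad\text{for all }t>\sigma_A(v). \tag{2}$$

Put $\gamma(v)=\inf_{s>0}\sigma_{A_s}(v)$, so that $\gamma\ge\sigma_A$. Call a sequence $(z_n)$ *almost feasible* if $\limsup f(z_n)\le0$. Then $\gamma(v)$ is the largest value of $\limsup\langle v,z_n\rangle$ over all almost feasible sequences.

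**Lemma 1.** *For $v\ne0$, condition (2) is equivalent to $\gamma(v)=\sigma_A(v)$. Thus the Q-CCCQ means that $\gamma=\sigma_A$. If it holds and $A$ is bounded, then $A_s$ is bounded for some $s>0$.*

PROOF. If the infimum in (2) exceeds $s>0$, then $\sigma_{A_s}(v)\le t$. Conversely, if $\sigma_{A_s}(v)<t$, then the infimum is at least $s$. This proves the first two assertions.

If every $A_s$ with $s>0$ is unbounded, there is an unbounded almost feasible sequence. By the uniform boundedness principle, some $v$ is unbounded above on it, so $\gamma(v)=\infty$. For bounded $A$ this contradicts $\gamma=\sigma_A$. ∎

We use the following known facts.

* **(F1)** [1] If $X$ does not contain $c_0$ and the finite subsums of $\sum h_n$ form a bounded set, then the series converges unconditionally. In particular, $h_n\to0$ and the set of finite subsums is relatively compact.
* **(F2)** [2] The functionals that attain their supremum on a nonempty bounded closed convex subset of $X$ are dense in $X^*$.
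* **(F3)** [11] If $X$ has an equivalent norm that is Gâteaux differentiable off the origin, then every bounded sequence in $X^*$ has a $w^*$-convergent subsequence.
* **(F4)** [12] If $Y$ is a nonreflexive Banach space, there are $y_j\in Y$ and $y_k^*\in Y^*$ of norm at most one such that $\langle y_k^*,y_j\rangle$ equals $1/2$ for $k\le j$ and $0$ for $k>j$.
* **(F5)** [13] Every infinite dimensional reflexive space admits a bounded projection onto a separable infinite dimensional subspace.

## 3. Pointwise sufficient conditions for the Q-CCCQ

Boundedness of $A$ and the Slater condition are not enough, even in Hilbert space.

**Example 1.** *On $\ell_2$ let $f(x)=\sup_k\min\{x_1^2+\dots+x_k^2-1,\ 1/k\}$. Then $A=B$ and $f(0)<0$. Every $A_s$ with $s>0$ contains a line, so the Q-CCCQ fails by Lemma 1.*

We therefore introduce a weak growth condition.

**Definition 2.** *Let $S\subset\partial A$. We call $f$ non-flat on $S$ if there is a non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ such that, for every $x\in S$ and $\varepsilon>0$, some $h\in X$ satisfies*
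$$0<\|h\|<\varepsilon\quad\text{and}\quad f(x+h)>\omega(\|h\|).$$

The function $\omega$ may vanish arbitrarily fast at $0$. The directions and lengths of the vectors $h$ may depend on $x$ in any way.

**Lemma 2.** *Let $f$ be real valued, and assume one of the following:*

*(a) $f$ is Gâteaux differentiable and satisfies (1);*

*(b) the restriction of $f$ to each line is real analytic, and $f(a)<0$ for some $a$.*

*Then $\operatorname{int}A\ne\emptyset$, $f=0$ on $\partial A$, and $f$ is non-flat on $\partial A$. In case (a), $N_A(x)=\mathbb R_+f'(x)$ for all $x\in\partial A$.*

PROOF. In both cases $f$ is continuous on lines. If $f(a)<0$, then $A-a$ is closed, convex and absorbing, so $a\in\operatorname{int}A$ by Baire's theorem. Hence $f=0$ on $\partial A$. If $\partial A=\emptyset$, then $A=X$ and there is nothing more to prove. Let $x\in\partial A$.

(a) Since $f(x)=0$ and $f'(x)\neq0$, the function $f$ takes negative values, and Definition 2 holds with $\omega(r)=r^2$. Differentiating along segments in $A$ gives $f'(x)\in N_A(x)$. If $\langle f'(x),h\rangle<0$, then $x+rh\in A$ for small $r>0$. So every $w\in N_A(x)$ is nonpositive on this open half-space of directions, which forces $w\in\mathbb R_+f'(x)$.

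(b) The analytic function $r\mapsto f(x+r(x-a))$ is positive for $r>0$, since otherwise $x$ would be an interior point of $A$. It is therefore at least $cr^m$ for small $r>0$, with $c>0$ and $m$ depending on $x$. Take $\omega(r)=e^{-1/r}$. ∎

The next lemma is our substitute for compactness.

**Lemma 3.** *Assume that $X$ does not contain $c_0$ and that $\varphi:X\to\mathbb R$ has bounded sublevel sets. Then there is a nonempty compact set $K$ such that*
$$\inf_{\|h\|=r}\ \sup_{x\in K}\,\bigl(\varphi(x+h)-\varphi(x)\bigr)>0\quad\text{for every }r>0 .$$

PROOF. Put $K_0=\{0\}$. Given a finite set $K_{n-1}$ containing $0$, let
$$H_n=\{h\mid \varphi(x+h)\le\varphi(x)+2^{-n}\ \text{ for all }x\in K_{n-1}\}.$$
This set is bounded and contains $0$. Put $\rho_n=\sup_{h\in H_n}\|h\|$, choose $h_n\in H_n$ with $\|h_n\|\ge\rho_n/2$, and let $K_n=K_{n-1}\cup(K_{n-1}+h_n)$.

The union of the $K_n$ is the set of finite subsums of $\sum h_n$. On it $\varphi\le\varphi(0)+1$, so it is bounded. By (F1), its closure $K$ is compact and $\rho_n\to0$.

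Given $r>0$, take $n$ with $\rho_n<r$. No vector of norm $r$ lies in $H_n$, so the infimum in the statement is at least $2^{-n}$. ∎

We now prove the main sufficient condition.

**Theorem 2.** *Assume that $X$ does not contain $c_0$, that $A$ is bounded with nonempty interior, and that $f$ is non-flat on $\partial A$. Then the Q-CCCQ holds.*

PROOF. After a translation, $\rho B\subset A$ for some $\rho>0$. Fix $\delta\in(0,1)$ and put
$$\delta_n=\delta/n,\qquad s_n=\omega(\rho\delta_{n+1})>0\qquad(n\geq1).$$
Let $p$ and $p_n$ be the Minkowski gauges of $A$ and $A_{s_n}$. Since $(s_n)$ is non-increasing,
$$0\le p_1\le p_2\le\dots\le p\le\|\cdot\|/\rho .$$
Define
$$q_m=\max_{n\le m}\frac{p_n}{1-\delta_n},\qquad q=\sup_m q_m .$$
These functions are sublinear and Lipschitz, and $q_m\le p_m/(1-\delta)$.

*Step 1: every $x\ne0$ has a neighborhood on which $q=q_m$ for some $m$.*

We first show that $q(x)>p(x)$. As $A$ is bounded, $p(x)>0$, so we may assume $p(x)=1$, that is, $x\in\partial A$. Choose $h$ with $0<\|h\|<\rho\delta$ and $f(x+h)>\omega(\|h\|)$. Let $n$ satisfy $\rho\delta_{n+1}\le\|h\|<\rho\delta_n$. Then $x+h$ lies outside the closed set $A_{s_n}$, so
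$$p_n(x)\ge p_n(x+h)-p_n(h)>1-\delta_n .$$
Hence $q(x)>1=p(x)$.

Now choose $m$ with $p(x)/(1-\delta_m)<q(x)$. This inequality persists on a neighborhood of $x$. There, all terms with $n>m$ in the supremum defining $q$ are at most $p/(1-\delta_m)<q$. So $q=q_m$ on that neighborhood.

*Step 2: $A_s$ is bounded for some $s>0$.*

Put $\varphi=\max\{q,1\}$ and $\varphi_m=\max\{q_m,1\}$. Since $q\ge p$, the sublevel sets of $\varphi$ are bounded. Let $K$ be given by Lemma 3.

Near the origin, $\varphi=\varphi_1=1$. Together with Step 1, this shows that every point has a neighborhood on which $\varphi=\varphi_m$ for all large $m$. By compactness, there are $m$ and $r>0$ such that $\varphi=\varphi_m$ on $K+rB$. For $x\in K$ and $\|h\|=r$,
$$\varphi(x+h)-\varphi(x)=\varphi_m(x+h)-\varphi_m(x)\le q_m(h)\le\frac{p_m(h)}{1-\delta}.$$
By Lemma 3, $\inf_{\|h\|=r}p_m(h)>0$. Thus $A_{s_m}$ is bounded.

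*Step 3: $\gamma=\sigma_A$.*

By Step 2, the functions $\sigma_{A_s}$ have a common Lipschitz constant for small $s>0$. Their limit $\gamma$ is therefore finite and Lipschitz.

The set $D=\{x\mid q(x)\le1\}$ is a closed convex neighborhood of $0$ contained in $A$. Let $v\ne0$ attain its supremum on $D$ at $x$, and put $u=v/\sigma_D(v)$. Then $u\le q$ on $X$ and $\langle u,x\rangle=q(x)=1$. By Step 1, there is $m$ with $q=q_m$ near $x$. The convex function $q_m-u$ then has the local minimum value $0$ at $x$, so $u\le q_m\le p_m/(1-\delta)$ on all of $X$. Consequently
$$\gamma(v)\le\sigma_{A_{s_m}}(v)\le\frac{\sigma_D(v)}{1-\delta}\le\frac{\sigma_A(v)}{1-\delta}.$$
By (F2) and continuity, $\gamma\le\sigma_A/(1-\delta)$ on $X^*$. Neither $\gamma$ nor $\sigma_A$ depends on $\delta$, so $\gamma=\sigma_A$. Lemma 1 completes the proof. ∎

Lemma 2 and Theorem 2 give the following corollary. For bounded feasible sets, part (a) removes both uniformity assumptions from [17, Corollary 2]. Part (b) restores the Slater condition as a sufficient condition.

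**Corollary 1.** *Assume that $X$ does not contain $c_0$, that $f$ is real valued, and that $A$ is bounded. Each of the following implies the Q-CCCQ:*

*(a) $f$ is Gâteaux differentiable and $f'(x)\ne0$ for every $x\in\partial A$;*

*(b) $f$ is real analytic on each line and takes a negative value.*

Theorem 2 can be localized by adding affine constraints.

**Lemma 4.** *Assume that $X$ does not contain $c_0$ and that $\operatorname{int}A\neq\emptyset$. Let $\ell_1,\dots,\ell_m$ be nonconstant continuous affine functions that are all negative at a common point of $A$, and put $C=\{x\mid\max_i\ell_i(x)\le0\}$. If $A\cap C$ is bounded and $f$ is non-flat on $C\cap\partial A$, then $\tilde f=\max\{f,\ell_1,\dots,\ell_m\}$ satisfies the Q-CCCQ.*

PROOF. The feasible set $A\cap C$ has interior points, because $\operatorname{int}A$ is dense in $A$. Each of its boundary points lies in $C\cap\partial A$ or is a zero of some $\ell_i$. Hence $\tilde f$ is non-flat on this boundary, with the function $\min\{\omega(r),r^2\}$. Apply Theorem 2. ∎

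**Corollary 2.** *Assume that $X$ does not contain $c_0$, that $\operatorname{int}A\ne\emptyset$, and that $f$ is non-flat on $\partial A$. Then $\gamma(v)=\sigma_A(v)$ for every $v\in\operatorname{int}\operatorname{dom}\sigma_A$.*

PROOF. We may assume $v\ne0$. Put $\ell=\sigma_A(v)-1-\langle v,\cdot\rangle$ and $C=\{x\mid\ell(x)\le0\}$. For each $u\in X^*$ there is $\varepsilon>0$ with $\sigma_A(v+\varepsilon u)<\infty$, and then
$$\varepsilon\langle u,x\rangle\le\sigma_A(v+\varepsilon u)-\sigma_A(v)+1\qquad(x\in A\cap C).$$
So $A\cap C$ is bounded, and Lemma 4 applies to $\tilde f=\max\{f,\ell\}$. We have $\sigma_{A\cap C}(v)=\sigma_A(v)$, and $\tilde f(x)=f(x)$ whenever $\langle v,x\rangle>\sigma_A(v)$. Thus (2) passes from $\tilde f$ to $f$. ∎

**Corollary 3.** *Assume that $X$ is reflexive and that $A$ is bounded with nonempty interior. If $f$ is non-flat on a nonempty relatively weakly open subset $S$ of $\partial A$, then the Q-CCCQ holds.*

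PROOF. Take $a\in S$. Choose $\ell_1,\dots,\ell_m$ and $C$ as in Lemma 4, with $\ell_i(a)<0$ for all $i$ and $C\cap\partial A\subset S$. By Lemmas 4 and 1, $A_{s_0}\cap C$ is bounded for some $s_0>0$.

Let $(z_n)$ be almost feasible, and suppose that it is unbounded. Along a subsequence, $\|z_n-a\|\to\infty$ and $u_n=(z_n-a)/\|z_n-a\|$ converges weakly to some $u$. For all $s,t>0$, convexity gives $a+tu_n\in A_s$ for large $n$. Hence $a+tu\in A$ for all $t>0$, and so $u=0$. But then, for every $t>0$, we have $a+tu_n\in A_{s_0}\cap C$ for large $n$. This contradicts the boundedness of that set.

Thus $(z_n)$ is bounded. All its weak cluster points lie in $A$, so $\limsup\langle v,z_n\rangle\le\sigma_A(v)$ for every $v$. ∎

## 4. Necessity of the condition on the space

In this section we show that no degree of smoothness makes (1) sufficient on $c_0$. The counterexamples are defined implicitly.

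**Lemma 5.** *Let $F:\mathbb R\times X\to\mathbb R$ be continuous, non-increasing in the first variable and convex in the second. For each $x$, the equation $F(s,x)=s$ has a unique solution $s=f(x)$. The function $f$ is continuous and quasiconvex, and $A_s=\{x\mid F(s,x)\le s\}$.*

PROOF. The function $s\mapsto s-F(s,x)$ is continuous and increases strictly from $-\infty$ to $\infty$, so $f$ is well defined. The sets $\{f\le s\}=\{F(s,\cdot)\le s\}$ are closed and convex, and the sets $\{f\ge s\}=\{F(s,\cdot)\ge s\}$ are closed. ∎

Let $\chi(t)=\log(1+e^t)$. This function is positive, increasing and convex, and
$$t\le\chi(t)\le1+\max\{t,0\},\qquad \chi'(t)\le e^t,\qquad\chi'(0)=\tfrac12 .$$
For $s\in\mathbb R$ and $\xi\in c_0$ put
$$H(s,\xi)=\sum_{k=1}^\infty\Bigl[\,2^{-k}k^{-s^3}\chi(\xi_k)+e^{-k^2s^3}\chi\bigl(k^3(\xi_k^2-1)\bigr)\Bigr].$$
The second summand will keep the feasible set bounded, and the first will fix the rate of decay of its normal vectors. As with the classical analytic norm on $c_0$ [6], analyticity comes from the rapid decay of the terms when $\xi_k$ is small.

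**Lemma 6.** *The function $H$ is real analytic on $\mathbb R\times c_0$, positive, non-increasing in $s$ and convex in $\xi$. Moreover:*

*(i) $\partial_sH(0,\xi)=0$, and $H(0,\cdot)$ has bounded sublevel sets;*

*(ii) for every $\xi\in c_0$, $\ 2^k\,\dfrac{\partial H}{\partial\xi_k}(0,\xi)\to\dfrac12$ as $k\to\infty$;*

*(iii) if $\zeta^k\in c_0$ has $k$-th coordinate $R_k=2^k\log k$ and all other coordinates zero, then $\limsup_kH(s,\zeta^k)\le H(s,0)$ for every $s>0$.*

PROOF. Fix $(s_0,\xi^0)$, and choose $m$ with $|\xi^0_k|\le1/4$ for $k>m$. The first $m$ terms are real analytic functions of finitely many variables.

For the remaining terms, let $s$ and $\xi$ be complex, with $|s-s_0|<1$ and $\|\xi-\xi^0\|<1/4$. Then $|\xi_k|\le1/2$ and $\operatorname{Re}k^3(\xi_k^2-1)\le-3k^3/4$. The principal branch of $\log(1+e^z)$ is holomorphic and bounded near the disc $|z|\le1/2$. It is also holomorphic for $\operatorname{Re}z<0$, with modulus at most $2e^{\operatorname{Re}z}$ when $\operatorname{Re}z\le-3/4$. With $M=(|s_0|+1)^3$, the $k$-th term is therefore holomorphic and bounded by
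$$\mathrm{const}\cdot2^{-k}k^M+2e^{Mk^2-3k^3/4}.$$
The tail converges uniformly on a complex neighborhood, so $H$ is real analytic. Positivity, monotonicity and convexity hold term by term.

(i) The same argument shows that $H$ is an analytic function of $(s^3,\xi)$, which gives $\partial_sH(0,\xi)=0$. Also $H(0,\xi)\ge k^3(\xi_k^2-1)$ for every $k$.

(ii) We have
$$2^k\frac{\partial H}{\partial\xi_k}(0,\xi)=\chi'(\xi_k)+2^{k+1}k^3\xi_k\,\chi'\bigl(k^3(\xi_k^2-1)\bigr).$$
Since $\xi_k\to0$, the first term tends to $1/2$ and the second to $0$.

(iii) Only the $k$-th term changes, so
$$H(s,\zeta^k)-H(s,0)\le2^{-k}k^{-s^3}(1+R_k)+e^{-k^2s^3}(1+k^3R_k^2).$$
For fixed $s>0$ the right-hand side tends to $0$. ∎

From now on, $\mathcal S$ denotes one of the following classes: Gâteaux differentiable, Fréchet differentiable, $C^k$ for some $1\le k\le\infty$, or real analytic. A norm is of class $\mathcal S$ if it is so on $X\setminus\{0\}$.

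**Theorem 3.** *For every Banach space $X$, the following are equivalent:*

*(i) there is an lsc quasiconvex $f:X\to\mathbb R$ of class $\mathcal S$, with $A$ nonempty and bounded, that satisfies (1) but not the Q-CCCQ;*

*(ii) $X$ contains $c_0$ and has an equivalent norm of class $\mathcal S$;*

*(iii) there are a continuous quasiconvex $f:X\to\mathbb R$ of class $\mathcal S$ and a sequence $(z_k)$ such that $A$ is bounded, $f(0)<0$, $\inf_{x\in\partial A}\|f'(x)\|>0$, $f(z_k)\to0$, and*
$$\langle v,z_k\rangle\to\infty\quad\text{for all }x\in\partial A\text{ and all }v\in N_A(x)\setminus\{0\}. \tag{3}$$

PROOF. (iii) ⇒ (i). For $x\in\partial A$, the vector $v=f'(x)$ is a nonzero normal by Lemma 2. By (3), $\gamma(v)=\infty>\sigma_A(v)$.

(i) ⇒ (ii). By Corollary 1, $X$ contains $c_0$. By Lemma 2, we may assume $0\in\operatorname{int}A$. Let $p$ be the gauge of $A$. It suffices to show that $p$ is of class $\mathcal S$ off the origin, for then $p(x)+p(-x)$ is the required norm.

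Let $x\in\partial A$. By Lemma 2, $\langle f'(x),x\rangle>0$ and the only subgradient of $p$ at $x$ is $u=f'(x)/\langle f'(x),x\rangle$. Hence $p$ is Gâteaux differentiable off the origin.

Suppose that $f$ is Fréchet differentiable. Fix $\varepsilon>0$ and, for small $h$, put
$$y=\frac{x+h}{1+\langle u,h\rangle+\varepsilon\|h\|}.$$
Then $\|y-x\|=O(\|h\|)$ and $\langle u,y-x\rangle=-\varepsilon\|h\|+O(\|h\|^2)$, so $f(y)\le0$ for small $h$. This gives
$$1+\langle u,h\rangle\le p(x+h)\le1+\langle u,h\rangle+\varepsilon\|h\|,$$
and $p$ is Fréchet differentiable at $x$.

For the remaining classes, apply the implicit function theorem to $f(x/t)=0$. This equation has the continuous solution $t=p(x)$ on $X\setminus\{0\}$, along which the derivative in $t$ is nonzero.

(ii) ⇒ (iii). Give $X$ a norm of class $\mathcal S$. We first obtain a complemented copy of $c_0$ by a standard argument. Let $(d_k)\subset X$ be equivalent to the unit vector basis of $c_0$, and extend its coefficient functionals to a bounded sequence $(d_k^*)\subset X^*$. By (F3), after passing to a subsequence, $(d_k^*)$ is $w^*$-convergent. Put $e_k=d_{2k}$ and $e_k^*=d^*_{2k}-d^*_{2k-1}$. These sequences are biorthogonal, and $(e_k^*)$ is $w^*$-null. Hence
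$$Tx=(\langle e_k^*,x\rangle)_k,\qquad Px=\sum_k\langle e_k^*,x\rangle e_k$$
define a bounded operator $T:X\to c_0$ and a bounded projection $P$.

Put $G(x)=\|e_1+x-Px\|$. The vector inside the norm is never zero, because $e_1^*$ takes the value $1$ on it. So $G$ is continuous, convex and of class $\mathcal S$, and it is constant in each direction $e_k$. Define
$$F(s,x)=H(s,Tx)+G(x)-c,\qquad c=H(0,0)+G(0)+1,$$
and let $f$ be given by Lemma 5.

We have $f(x)=\Phi(Tx,G(x))$, where $\Phi(\xi,\tau)$ is the solution $s$ of $s-H(s,\xi)=\tau-c$. Since $1-\partial_sH\ge1$, the analytic implicit function theorem shows that $\Phi$ is real analytic. By the chain rule, $f$ is of class $\mathcal S$.

Put $g=F(0,\cdot)$. This function is convex, $g(0)=-1$, and $A=\{x\mid g(x)\le0\}$. In particular $f(0)<0$. On $A$ we have $H(0,Tx)\le c$ and $G(x)\le c$. These inequalities bound $Px$ and $x-Px$, so $A$ is bounded.

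Let $x\in\partial A$, so that $f(x)=g(x)=0$. By Lemma 6(i), implicit differentiation gives $f'(x)=g'(x)$. By convexity,
$$\langle f'(x),x\rangle\ge g(x)-g(0)=1 .$$
As $A$ is bounded, $\inf_{\partial A}\|f'\|>0$.

Finally, put $z_k=R_ke_k$. For $s>0$, Lemma 6(iii) gives
$$\limsup_kF(s,z_k)\le F(s,0)\le-1,$$
so $z_k\in A_s$ for large $k$. Also $z_k\notin A$ for large $k$, since $\|z_k\|\to\infty$. Thus $f(z_k)\to0$. For $x\in\partial A$, Lemma 6(ii) gives
$$\langle f'(x),z_k\rangle=R_k\frac{\partial H}{\partial\xi_k}(0,Tx)=\Bigl(\frac12+o(1)\Bigr)\log k\longrightarrow\infty .$$
Since $N_A(x)=\mathbb R_+f'(x)$, this proves (3). ∎

**Example 2.** *On $X=c_0$, take the unit vector basis and $G=0$ in the last construction. Then $f(x)$ is the solution $s$ of*
$$s=H(s,x)-H(0,0)-1 .$$
*This function is real analytic and has all the properties in Theorem 3(iii).*

Every separable Banach space has an equivalent Gâteaux differentiable norm [4]. So, among separable spaces, Corollary 1(a) is valid exactly in those that do not contain $c_0$. The counterexamples also violate the Q-BCQ.

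**Corollary 4.** *A function as in Theorem 3(iii) fails the Q-BCQ at every point of $\partial A$, with respect to every generator.*

PROOF. Let $x\in\partial A$, and let $(\kappa,w)\in Q\times X^*$ satisfy $\kappa\circ w\le f$ and $\kappa^{-1}(0)=\langle w,x\rangle$. Then $w\in N_A(x)$, and
$$f(y)\ge\kappa(\langle w,x\rangle+1)>0\quad\text{whenever }\langle w,y\rangle\ge\langle w,x\rangle+1 .$$
Since $f(z_k)\to0$, (3) forces $w=0$. But $N_A(x)\neq\{0\}$. ∎

## 5. Comparisons of the hypotheses

We first determine on how much of the boundary non-flatness must be assumed.

**Theorem 4.** *Consider all lsc quasiconvex functions on $X$ whose feasible set $A$ is bounded and has nonempty interior.*

*(i) Non-flatness on $\partial A$ always implies the Q-CCCQ if and only if $X$ does not contain $c_0$.*

*(ii) Non-flatness on some nonempty relatively weakly open subset of $\partial A$ always implies the Q-CCCQ if and only if $X$ is reflexive.*

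*(iii) Non-flatness on some dense relatively open subset of $\partial A$ always implies the Q-CCCQ if and only if $X$ is finite dimensional.*

*The counterexamples can be chosen Lipschitz, with $f(0)<0$.*

PROOF. The "if" parts are Theorem 2, Corollary 3 and [17, Corollary 1].

All the counterexamples have the form
$$f(x)=\max\Bigl\{\nu(x)-1,\ \sup_k\min\{\langle w_k,x\rangle-1,\ 1/k\}\Bigr\},$$
where $\nu$ is a continuous seminorm and $(w_k)$ is bounded in $X^*$. Such an $f$ is Lipschitz and quasiconvex, $f(0)=-1$, and
$$A=\{x\mid\nu(x)\le1,\ \langle w_k,x\rangle\le1\text{ for all }k\}.$$
Moreover,
$$A_{1/n}\supset\{x\mid\nu(x)\le1,\ \langle w_k,x\rangle\le1\text{ for all }k<n\}. \tag{4}$$
The set $V=\{x\mid\limsup_k\langle w_k,x\rangle<1\}$ is open. At a point $x\in V\cap\partial A$, one of the inequalities defining $A$ is an equality, so $f(x+rx)\ge r$ for small $r>0$. Hence $f$ is non-flat on $V\cap\partial A$.

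*Case 1: $X$ contains $c_0$.* Let $(e_k)$ be equivalent to the unit vector basis of $c_0$, with closed span $Y$. Extend its coefficient functionals to $e_k^*\in X^*$ with $\|e_k^*\|\le M$. Put
$$\nu=2M\operatorname{dist}(\cdot,Y),\qquad w_{2k-1}=e_k^*,\qquad w_{2k}=-e_k^* .$$
Each $x\in A$ is within distance $1/M$ of some $y\in Y$, and then $\sup_k|\langle e_k^*,y\rangle|\le2$. So $A$ is bounded. Also $A\subset V$, because $\limsup_k|\langle e_k^*,x\rangle|\le\nu(x)/2$. By (4), every $A_s$ with $s>0$ contains a line, so the Q-CCCQ fails by Lemma 1. This proves (i).

*Case 2: $X$ is not reflexive.* Write $X=\mathbb R\times Y$ up to isomorphism, and take $y_j$ and $y_k^*$ from (F4). Put
$$\nu(t,y)=\max\{|t|/3,\|y\|\},\qquad\langle w_k,(t,y)\rangle=t-\langle y_k^*,y\rangle .$$
Then $A$ is bounded. Let $v$ be a $w^*$-cluster point of $(w_k)$, so that $\sigma_A(v)\le1$. By (4), the sequence $z_j=(3/2,y_j)$ is almost feasible, while $\langle v,z_j\rangle=3/2$ for all $j$. So the Q-CCCQ fails. The relatively weakly open set $\partial A\cap\{t<0\}$ contains $(-3,0)$ and lies in $V$. This proves (ii).

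In this example $V\cap\partial A$ is also dense in $\partial A$. Indeed, the bounded vectors $d_k=(0,2(y_{k-1}-y_k))$, $k\ge2$, satisfy $\langle w_k,d_k\rangle=1$ and $\langle w_i,d_k\rangle=0$ for $i\ne k$. Given $x\in\partial A\setminus V$ and $\varepsilon\in(0,1)$, choose $k\ge2$ with $\langle w_k,x\rangle>1-\varepsilon$. The segment
$$\{(1-\varepsilon)x+\tau d_k\mid0\le\tau\le2\varepsilon\}$$
lies in $V$, starts in $A$ and ends outside $A$. It therefore meets $V\cap\partial A$ at distance $O(\varepsilon)$ from $x$.

*Case 3: $X$ is reflexive and infinite dimensional.* By (F5), let $P$ be a bounded projection onto a separable infinite dimensional subspace $Y$. Let $(u_k)$ be dense in the unit sphere of $Y$, and choose $u_k^*\in Y^*$ with $\|u_k^*\|=\langle u_k^*,u_k\rangle=1$. Put
$$\nu(x)=\|x-Px\|,\qquad w_k=(1+1/k)\,u_k^*\circ P,\qquad q=\sup_kw_k .$$
Then $\|Px\|\le q(x)\le2\|Px\|$, so $A$ is bounded. By (4), every $A_s$ with $s>0$ contains a finite codimensional subspace of $Y$, so the Q-CCCQ fails.

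The set $V$ contains every $x$ with $\|Px\|<1$. Thus each $x\in\partial A\setminus V$ satisfies $\|Px\|=q(Px)=1$. Since $q(u_k)>1$, the points $x-Px+u_k/q(u_k)$ lie in $V\cap\partial A$, and they come arbitrarily close to $x$. Cases 2 and 3 prove (iii). ∎

Finally, we show that for unbounded feasible sets the geometry of $A$ decides whether (1) is sufficient. Condition (i) below is closely related to the continuous convex sets of Gale and Klee [10], which also appear in [5].

**Theorem 5.** *Assume that $X$ does not contain $c_0$. Let $g:X\to\mathbb R$ be continuous, convex and of class $\mathcal S$, with $g(0)<0$. Put $A=\{x\mid g(x)\le0\}$, and assume that $A\cap(-A)$ is bounded. The following are equivalent:*

*(i) $\operatorname{dom}\sigma_A\setminus\{0\}$ is open in $X^*$;*

*(ii) the Q-CCCQ holds for every lsc quasiconvex $f$ that has feasible set $A$ and is non-flat on $\partial A$;*

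*(iii) the Q-CCCQ holds for every continuous quasiconvex $f$ of class $\mathcal S$ that has feasible set $A$ and satisfies $f'=g'$ on $\partial A$.*

PROOF. Corollary 2 gives (i) ⇒ (ii), since $\gamma(v)=\sigma_A(v)$ is automatic when $v=0$ or $\sigma_A(v)=\infty$. Lemma 2 gives (ii) ⇒ (iii), since $g'\ne0$ on $\partial A$.

Assume that (i) fails. Then the convex cone $\Gamma=\operatorname{dom}\sigma_A$ contains some $v\neq0$ that is not an interior point. We claim that there is $w\in\Gamma$ with
$$v-tw\notin\Gamma\quad\text{for all }t>0. \tag{5}$$

The polar $A^\circ=\{u\mid\sigma_A(u)\le1\}$ is $w^*$-compact, and $\Gamma=\bigcup_nnA^\circ$. By the bipolar theorem, $\operatorname{co}(A^\circ\cup-A^\circ)=(A\cap-A)^\circ$, which is a neighborhood of $0$. Hence $\Gamma-\Gamma=X^*$.

Suppose that the claim is false. For $u=w_1-w_2$ with $w_1,w_2\in\Gamma$, we then have $v+tu=(v-tw_2)+tw_1\in\Gamma$ for some $t>0$, and hence for all smaller $t>0$. Thus $X^*=\bigcup_{m,n}m(nA^\circ-v)$, and Baire's theorem gives a point $w_0\in\operatorname{int}\Gamma$. For a suitable $t>0$,
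$$v=(v-tw_0)+tw_0\in\Gamma+\operatorname{int}\Gamma\subset\operatorname{int}\Gamma .$$
This contradiction proves the claim. Clearly $w\ne0$.

We use the Lagrange multiplier theorem in the following form. If $\psi$ is continuous and convex, $\psi(0)<0$, and $u\in X^*\setminus\{0\}$ is bounded above on $\{\psi\le0\}$, then $u-\lambda\psi$ is bounded above on $X$ for some $\lambda>0$.

Applying this to $g$ and rescaling $w$, we find an affine function $\ell=\langle w,\cdot\rangle-\beta$ with $g-\ell\ge1$. Let $f$ be given by Lemma 5 for
$$F(s,x)=\ell(x)+e^{-s^3}\bigl(g(x)-\ell(x)\bigr).$$
By the implicit function theorem, $f$ is a real analytic function of $(\ell,g-\ell)\in\mathbb R\times(0,\infty)$, so it is of class $\mathcal S$. Since $F(0,\cdot)=g$ and $\partial_sF(0,\cdot)=0$, its feasible set is $A$ and $f'=g'$ on $\partial A$.

Suppose that $\sigma_{A_s}(v)<\infty$ for some $s>0$. Put $\psi=F(s,\cdot)-s$, so that $\psi(0)<0$. Then $v-\lambda\psi$ is bounded above for some $\lambda>0$. On $A$ we have $\psi\le(1-e^{-s^3})\ell$. Therefore $v-\lambda(1-e^{-s^3})w\in\Gamma$, contrary to (5). Hence $\gamma(v)=\infty>\sigma_A(v)$, and (iii) fails. ∎

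**Example 3.** *On $\mathbb R^2$ let $g(x)=\sqrt{1+x_1^2}-x_2-2$. Then $A\cap(-A)$ is bounded and $\operatorname{dom}\sigma_A=\{v\mid v_2\le-|v_1|\}$. Theorem 5 gives a real analytic quasiconvex $f$ that fails the Q-CCCQ, although $\|f'\|\ge1$ on $\partial A$ and the restriction of $f'$ to $\partial A$ is Lipschitz.*

Thus boundedness cannot be omitted from Corollary 1. Example 3 does not contradict [17, Corollary 2], whose proof compares $f'(x)$, $x\in\partial A$, with $f'(y)$ for all nearby $y\in X$. It shows that, for unbounded feasible sets, uniform continuity of the restriction of $f'$ to $\partial A$ would not be enough.
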